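# The exact error of the influence function approximation to the Stahel-Donoho estimator of smallest outlyingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stahel-Donoho estimator of smallest outlyingness consists of the mean and covariance matrix of a fixed fraction of the data. We determine how well its influence function describes it for $n$ observations in dimension $p\ge2$, when $n$ exceeds a constant multiple of $p$. The outlyingness is based on smooth M-estimators. The distribution is unimodal elliptical, with a radial density that is regular at the trimming point. No moments are required. Let $\kappa$ be the density of the log radius at that point. Outside an event of exponentially small probability, the linear approximation has a mean squared error of exact order $\kappa n^{-3/2}$ per entry when $\kappa^2\le n$, and we find the constant when $(p+\kappa^2)/n\to0$. The error is negligible in mean square if and only if $\kappa^2=o(n)$. This means $p=o(n)$ at the Gaussian model and $p=o(\sqrt n)$ at the uniform distribution on an ellipsoid. At a Student model with fixed $\nu\ge1$ degrees of freedom, $p$ may be proportional to $n$.

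*Key words:* Covariance estimation, influence function, trimming, Bahadur representation, growing dimension.

## 1 Introduction

A few outliers are enough to ruin the sample mean and covariance matrix. One remedy is to rank the observations by the outlyingness of Stahel (1981) and Donoho (1982), and to keep only the $(1-\alpha)n$ least outlying ones. The resulting estimator $SD_{so}$ is the first stage of ROBPCA (Hubert et al., 2005) and of the method of Zhang et al. (2023). Debruyne and Hubert (2009) derived its influence function at elliptical distributions. To compute efficiencies from it, they assumed asymptotic normality.

Several related estimators have a first order theory in fixed dimension. Smoothly weighted Stahel-Donoho estimators were treated by Gervini (2002), Zuo et al. (2004) and Zuo and Cui (2005). Zuo (2006) proved asymptotic normality of the mean trimmed at a fixed level of outlyingness. Butler et al. (1993) and Cator and Lopuhaä (2012) studied the Minimum Covariance Determinant (MCD) estimator. In growing dimension, Depersin and Lecué (2021) bounded the error of the point of minimal outlyingness, without a linear expansion.

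An influence function is a derivative at one fixed distribution. It does not tell for which $n$ and $p$ it describes the estimator, or how accurately. This article answers both questions for the location and scatter parts of $SD_{so}$, with the univariate M-estimators of Debruyne and Hubert (2009), for $n\ge C_0p$ and under one regularity condition on the elliptical model. We obtain the order of the remainder uniformly in the dimension, its asymptotic constant, and a necessary and sufficient condition for it to be negligible in mean square. To our knowledge the order and the constant are new even for fixed $p$. Section 2 introduces the estimator and the model. The main theorem is stated in Section 3, and Section 4 applies it to normal approximation and efficiency. All proofs are in the appendix.

## 2 Definitions

### 2.1 Location and scatter functionals

The location $m$ and scale $s$ of a real random variable $y$ are defined by

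$$E\psi\Big(\frac{y-m}{s}\Big)=0,\qquad E\rho\Big(\frac{y-m}{s}\Big)=K. \tag{1}$$

We keep the assumptions of Debruyne and Hubert (2009). The function $\psi$ is odd and $\rho$ is even, with $\rho(0)<K<\rho(\infty)$. Both are bounded, twice continuously differentiable and non-decreasing on $[0,\infty)$. Moreover $\psi(y)>0$ and $\rho'(y)>0$ for small $y>0$, and $y\psi'$, $y^2\psi''$, $y\rho'$, $y^2\rho''$ are bounded.

For a distribution $G$ on $\mathbb R^p$, $p\ge2$, let $G^v$ be its projection on the unit vector $v$. The outlyingness of $x$ is

$$r(x;G)=\sup_{\|v\|=1}\frac{|v^\top x-m(G^v)|}{s(G^v)}.$$

Fix $0<\alpha\le1/2$. Then $T_{so}(G)$ is the mean of $G$ conditioned on the sublevel set of $r(\cdot\,;G)$ of mass $1-\alpha$, and $V_{so}(G)$ is $c_\alpha$ times the corresponding covariance matrix.

Let $X_1,\dots,X_n$ be independent with distribution $F$ and empirical distribution $F_n$. Take an integer $h$ with $|h-(1-\alpha)n|\le1$. Let $H$ contain the indices of the $h$ smallest values $r(X_i;F_n)$, with ties broken by index. The estimators are

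$$T_n=\frac1h\sum_{i\in H}X_i,\qquad V_n=\frac{c_\alpha}h\sum_{i\in H}(X_i-T_n)(X_i-T_n)^\top .$$

### 2.2 Elliptical distributions

By affine equivariance it suffices to treat a spherical $F$, with density $g(\|x\|^2)$ and $g$ non-increasing. We rescale so that the $(1-\alpha)$ quantile $q_\alpha$ of $\|X\|^2$ equals $p$. The factor $c_\alpha$ is chosen so that $V_{so}(F)=I$. All projections of $F$ have the same law $F^1$, with location $0$ and scale $s_0$.

Let $f$ be the density of $t=\log(\|X\|/\sqrt{q_\alpha})$, and put

$$\kappa=f(0)=\frac{2\pi^{p/2}}{\Gamma(p/2)}\,q_\alpha^{p/2}g(q_\alpha).$$

This number is unaffected by rescaling. It is large when the observations lie in a thin shell. Since $g$ is non-increasing, $f\le p$ and in particular $\kappa\le p$. We assume that for a constant $M$,

$$\kappa\ge\frac1M,\qquad \frac1M\le s_0\le M,\qquad |f(t)-\kappa|\le M\kappa\min(1,\kappa|t|)\ \text{ for all } t. \tag{A}$$

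A fixed $F$ satisfies (A) for some $M$ whenever $g$ is Lipschitz near $q_\alpha$. For the usual models the same $M$ works in all dimensions.

**Proposition 1** *Suppose that $t\mapsto\log g(e^t)$ is concave and $\kappa\ge\kappa_0>0$. Then (A) holds with $M$ depending only on $\alpha,\kappa_0,\rho,K$. Under the concavity condition, $\kappa^2\,\mathrm{Var}(\log\|X\|)$ lies between two positive constants depending only on $\alpha$.*

### 2.3 Influence functions

With $y\sim F^1$, define

$$\chi_m(x)=\frac{s_0\,\psi(x/s_0)}{E\psi'(y/s_0)},\qquad \chi_s(x)=\frac{\rho(x/s_0)-K}{E\big(\rho'(y/s_0)\,y/s_0\big)}.$$

These are the influence functions of $m$ and $\log s$. Let $du$ be the uniform probability measure on the unit sphere. For $\|z\|^2\ne p$,

$$\begin{aligned}
IF(z;T_{so},F)&=\frac1{1-\alpha}\Big[\mathbf 1(\|z\|^2\le p)\,z+\kappa\int\chi_m(u^\top z)\,u\,du\Big],\\
IF(z;V_{so},F)&=\frac{c_\alpha}{1-\alpha}\Big[\mathbf 1(\|z\|^2\le p)(zz^\top-I)+\kappa\int\chi_s(u^\top z)(p\,uu^\top-I)\,du\Big]+(c_\alpha-1)I .
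\end{aligned}\tag{2}$$

This is Theorem 1 of Debruyne and Hubert (2009), with their functions $d_j(t)$ replaced by $s_0^2d_j(t/\sqrt{q_\alpha})$. Because of this difference in scaling, (2) is verified in the appendix. Write

$$T_n=L_T+R_T,\qquad V_n-I=L_V+R_V,$$

where $L_T$ and $L_V$ are the averages of the two influence functions over the sample. The norm of a matrix is always the Frobenius norm.

## 3 The error of the linear approximation

Put $\zeta(u,z)=\chi_s(u^\top z)+\chi_m(u^\top z)/\sqrt p$ and

$$\omega^2=\alpha(1-\alpha)+\kappa^2\,E\,\mathrm{Var}_u\,\zeta(u,X).$$

Here $X\sim F$, and $\mathrm{Var}_u$ is the variance under $du$ for fixed $X$.

**Theorem 1** *Let $F$, $\psi$, $\rho$ be as above and assume (A). There are positive constants $C_0,C,c$, depending only on $\alpha,M,\psi,\rho,K$, with the following property. For all $p\ge2$ and $n\ge C_0p$ the estimators are well defined on an event $\Omega$ with $P(\Omega)\ge1-e^{-cn}$, and the quantities*

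$$\mathcal E_T=\frac{E(\|R_T\|^2\mathbf 1_\Omega)}{p},\qquad \mathcal E_V=\frac{E(\|R_V\|^2\mathbf 1_\Omega)}{c_\alpha^2\,p(p-1)}$$

*satisfy (i)–(iii).*

*(i) If $\kappa^2\le n$, then $\mathcal E_T,\mathcal E_V\le C\kappa n^{-3/2}$. More precisely, for all unit vectors $v_1,v_2$,*

$$E\big((v_1^\top R_T)^2\mathbf 1_\Omega\big)+E\big((v_1^\top R_Vv_2)^2\mathbf 1_\Omega\big)\le C\kappa n^{-3/2}.$$

*(ii) We have $c\kappa\le\omega\le C\kappa$. As $(p+\kappa^2)/n\to0$, uniformly in $p$ and $F$, both $\mathcal E_T$ and $\mathcal E_V$ equal*

$$(1+o(1))\,\sqrt{\frac2\pi}\;\frac{\omega}{(1-\alpha)^2\,n^{3/2}}.$$

*(iii) For every value of $\kappa$,*

$$\mathcal E_T,\ \mathcal E_V\ \ge\ \frac cn\min\Big(1,\frac{\kappa}{\sqrt n}\Big).$$

The remainder is caused by the observations that the sample region and the population region classify differently. When $\kappa^2\le n$ their proportion is of order $\kappa/\sqrt n$.

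For fixed $p$ the remainder has root mean square of order $n^{-3/4}$, as for sample quantiles (Bahadur, 1966; Kiefer, 1967). The term $\alpha(1-\alpha)$ in $\omega^2$ is due to the random cut-off, and corresponds to the constant that Duttweiler (1973) found for quantiles. The other term is due to the random shape of the region.

Some condition of the form $n\ge C_0p$ is unavoidable. There is always a direction in which $p$ observations have the same projection, and (1) has no solution there when $p/n$ is close to one.

## 4 Validity of the approximation and efficiency

For orthonormal $v_1,v_2$, let $\sigma_T^2$ and $\sigma_V^2$ be the variances of $v_1^\top IF(X;T_{so},F)$ and $v_1^\top IF(X;V_{so},F)v_2$.

**Corollary 1** *Assume the conditions of Theorem 1, with $M$ fixed and $n\ge C_0p$.*

*(a) Along any sequence of models and sample sizes, each of the ratios*

$$\frac{E(\|R_T\|^2\mathbf 1_\Omega)}{E\|L_T\|^2},\qquad \frac{E(\|R_V\|^2\mathbf 1_\Omega)}{E\|L_V\|^2}$$

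*tends to zero if and only if $\kappa^2/n\to0$. For $\kappa^2\le n$ both are of exact order $\kappa/\sqrt n$.*

*(b) The distributions of $\sqrt n\,v_1^\top T_n/\sigma_T$ and $\sqrt n\,v_1^\top V_nv_2/\sigma_V$ are within Kolmogorov distance $C(\kappa^2/n)^{1/6}$ of the standard normal distribution, however the estimators are defined outside $\Omega$.*

*(c) At the Gaussian model, $\sigma_T^2$ and $\sigma_V^2$ equal $(1-\alpha)^{-1}+O(p^{-1/2})$.*

Proposition 1 applies to the three models below. The variance of $\log\|X\|$ is of order $1/p$ at the Gaussian model and $1/p+1/\nu$ at the Student model. For $n\ge C_0p$ this gives:

| Model | Order of $\kappa$ | The ratios in (a) vanish if and only if |
|---|---|---|
| Gaussian | $\sqrt p$ | $p=o(n)$ |
| Student, $\nu\ge1$ | $\sqrt{\min(p,\nu)}$ | $\min(p,\nu)=o(n)$ |
| Uniform on an ellipsoid | $p$ | $p=o(\sqrt n)$ |

In this respect heavy tails are favourable. At the Cauchy model the approximation remains valid when $p$ is a small constant times $n$.

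For fixed $p$, Theorem 1(i) yields the joint asymptotic normality of $(T_n,V_n)$ that Debruyne and Hubert (2009) assumed. They also observed numerically that the Gaussian efficiency approaches $1-\alpha$ in high dimensions. Parts (b) and (c) prove this for the limiting normal laws, along every sequence with $p\to\infty$ and $p=o(n)$.

## 5 Conclusion

For elliptical models satisfying (A) and $n\ge C_0p$, the accuracy of the influence function of $SD_{so}$ is governed by the single number $\kappa/\sqrt n$. When it is at most one, it is the exact order of the relative mean squared error. When it does not tend to zero, the approximation fails in mean square.

No upper bound on the remainder is claimed for $\kappa^2>n$. The proofs use spherical symmetry and the smoothness of $\psi$ and $\rho$. They do not cover outlyingness based on the median and MAD, or on the univariate MCD.

## 6 Appendix

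The proof combines leave-one-out arguments, familiar from high-dimensional regression (El Karoui et al., 2013), with a cube root localization in the style of Kim and Pollard (1990).

### Notation and tools

Put $\beta=1-\alpha$, $\eta=\sqrt{p/n}$ and $\delta=\kappa/\sqrt n$. We take $C_0$ large, so that $\eta$ is small and $n$ is large. The constants $c,C$, and those implied by $\lesssim$, $O$ and $o$, depend only on $\alpha,M,\psi,\rho,K$. We write $A=O_k(x)$ if $(E\|A\|^k)^{1/k}\lesssim x$.

Write $x=e^t\sqrt p\,u$ with $\|u\|=1$. The observation $X_i$ has independent coordinates $(t_i,U_i)$, and $Z_i=\sqrt p\,U_i$. By (A), $f\lesssim\kappa$, and for $0<x\le1$,

$$P(0<t_i\le x),\ \ P(-x\le t_i\le0)\ \ge\ c\min(1,\kappa x). \tag{3}$$

In particular $1\le c_\alpha\le C$. We use three standard tools.

**(T1)** Halfspaces and differences of two halfspaces form a class of VC dimension at most $Cp$. For any distribution $F$, we have $\sup_A|F_n(A)-F(A)|=O_k(\eta)$ over this class for each fixed $k$. The supremum exceeds $C\eta+x$ with probability at most $e^{-2nx^2}$. This follows from Theorem 8.3.23 of Vershynin (2018) and the bounded differences inequality. Moreover, with probability at least $1-\eta^2$, for all $A$ in the class,

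$$|F_n(A)-F(A)|\le\sqrt{\ell F(A)}+\ell,\qquad \ell=C\eta^2\log(1/\eta)$$

(Boucheron et al., 2005, Theorem 5.1).

**(T2)** Let $A$ be a statistic, and let $A^{(j)}$ be its value when $X_j$ is replaced by an independent copy. Then

$$(E\|A-EA\|^k)^{2/k}\le C_k\sum_j(E\|A-A^{(j)}\|^k)^{2/k}$$

for vector valued $A$ if $k=2$, and for real $A$ if $k\ge2$. These are the inequalities of Efron-Stein and Burkholder; see Boucheron et al. (2013). If $A$ changes sign when the whole sample is reflected, the bound also holds with $X_j$ replaced by $-X_j$. To see this, condition on the observations up to their signs.

**(T3)** For a unit vector $v$, the density of $v^\top Z_i$ lies between $c$ and $C$ on $[-1,1]$. Its even moments are at most the standard normal ones, so $P(|v^\top Z_i|>y)\le2e^{-y^2/2}$. Also $\sup_vn^{-1}\sum_i(v^\top Z_i)^2\le C$ with probability at least $1-e^{-cn}$ (Vershynin, 2018, Theorem 4.6.1).

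Let $\bar x=e^{\min(t,1)}\sqrt p\,u$. The letter $Y$ stands for one of the functions

$$Y_T(x)=\bar x,\qquad Y_V(x)=\bar x\bar x^\top-I,\qquad Y_{tr}(x)=\|\bar x\|^2/p-1,\qquad Y_1(x)=1,$$

with $d=p,\ p^2,\ 1,\ 1$ respectively. Put $Y^0(u)=Y(\sqrt p\,u)$. Then $\|Y\|\lesssim\sqrt d$ and $\|Y(x)-Y^0(u)\|\lesssim\sqrt d\,|t|$. The values of $\|Y^0\|^2$ are $p$, $p(p-1)$, $0$ and $1$.

For $Y_T$ and $Y_V$ we have $\int Y^0du=0$, and for every fixed vector or matrix $A$ and every function $\varphi$,

$$\|\langle A,Y^0\rangle\|_{L^6(du)}\lesssim\|A\|,\qquad \Big\|\int\varphi\,Y^0du\Big\|\lesssim\|\varphi\|_{L^{6/5}(du)}. \tag{4}$$

Indeed, $\langle A,Y^0\rangle$ is a centred linear or quadratic form in $\sqrt p\,u$. By Jensen's inequality its sixth moment is at most that of the same form in a standard Gaussian vector, which is at most $C\|A\|^6$. The second bound follows by duality.

### The univariate estimators

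Put $\theta=(m,\sigma)$ with $\sigma=\log(s/s_0)$, and $\chi=(\chi_m,\chi_s)$. Write (1) as $\int\Psi(y,\theta)\,dG(y)=0$. Its Jacobian $\Lambda_0$ at $G=F^1$, $\theta=0$ is diagonal by symmetry, and $\chi=-\Lambda_0^{-1}\Psi(\cdot,0)$.

**Lemma 1** *There is a constant $\Delta_0>0$ such that (1) has a unique solution $\theta(G)$ whenever $G$ is within Kolmogorov distance $\Delta\le\Delta_0$ of $F^1$. It satisfies*

$$\theta(G)=\int\chi\,dG+O(\Delta^{3/2})=O(\Delta).$$

*For two such distributions $G$ and $G^*$,*

$$\Lambda\big(\theta(G^*)-\theta(G)\big)=-\int\Psi(y,\theta(G))\,d(G^*-G)(y), \tag{5}$$

*where $\Lambda=\Lambda_0+o(\sqrt\Delta)$, $\Lambda_{21}=O(\Delta)$ and $\|\Lambda^{-1}\|\le C$.*

*Proof.* The density of $y\sim F^1$ is symmetric and unimodal. By (3) and (T3) it is at least $c$ on $[-c,c]$. Hence $\|\Lambda_0^{-1}\|\le C$, and

$$|E\rho(y/s)-K|\ge c\min(1,|\sigma|),$$

where $E\rho(y/s)-K$ has the sign of $-\sigma$.

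We first locate the solutions. The total variation of $\Psi(\cdot,\theta)$ is bounded, so every solution for $G$ satisfies $\int\Psi\,dF^1=O(\Delta)$. By unimodality $E\rho((y-m)/s)\ge E\rho(y/s)$, which forces $s\ge s_0/2$. With $x=|m|/s$ we then have

$$\Big|E\psi\Big(\frac{y-m}s\Big)\Big|=\tfrac12E\big[\psi(y/s+x)-\psi(y/s-x)\big]\ge\psi(x/2)\,P(|y|\le xs_0/4),$$

so $x$ is small. Since $\rho$ is Lipschitz, the second equation shows that $\sigma$ is small. All solutions therefore lie in any prescribed neighbourhood of $0$ once $\Delta_0$ is small.

Near $0$ the second derivatives of $\Psi$ in $\theta$ are bounded. The first column of the Jacobian involves $\psi'$ and $\rho'$, which have finite total variation. Replacing $F^1$ by $G$ changes this column by $O(\Delta)$.

The second column involves $k(y)=y\psi'(y)$ or $y\rho'(y)$. On each half line, $|k|$ is Lipschitz and integrable as a function of $\log|y|$. Thus $(|k|-x)_+$ has total variation $o(1/x)$ as $x\downarrow0$, and

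$$\Big|\int k\,d(G-F^1)\Big|\le2x+\Delta\,o(1/x).$$

Taking $x$ to be an arbitrarily small multiple of $\sqrt\Delta$ gives $o(\sqrt\Delta)$.

It follows that $\theta\mapsto\theta-\Lambda_0^{-1}\int\Psi\,dG$ contracts a small fixed ball, and its fixed point is $O(\Delta)$. Equation (5) holds with $\Lambda$ the average of the Jacobian for $G^*$ over the segment from $\theta(G)$ to $\theta(G^*)$. Applying it to the pair $(F^1,G)$ gives the expansion. ∎

### The outlyingness

For $G$ on $\mathbb R^p$, let $\Delta(G)$ be the supremum of $|G(A)-F(A)|$ over all halfspaces $A$. Put $\theta_G(v)=\theta(G^v)$ if $\Delta(G)\le\Delta_0$, and $\theta_G=0$ otherwise. This is a continuous function of $v$. Define the score

$$a(x;G)=t+\max_{\|v\|=1,\ u^\top v\ge1/2}\Big\{\log\Big(u^\top v-\min(e^{-t},e)\frac{m_G(v)}{\sqrt p}\Big)-\sigma_G(v)\Big\},$$

and put $\xi_G(u)=-a(\sqrt p\,u;G)$. For $\Delta(G)\le\Delta_0$ and $t\ge-1$, the score equals $\log(s_0r(x;G)/\sqrt p)$. After decreasing $\Delta_0$, the definition and Lemma 1 give:

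- **(S1)** $|a(x;G)-t|\le\min(C\Delta(G),1/8)$.
- **(S2)** $|a(x;G)-a(x;G^*)|\lesssim\sup_v\big(|\sigma_G-\sigma_{G^*}|+|m_G-m_{G^*}|/\sqrt p\big)$.
- **(S3)** The score has slope between $1/2$ and $3/2$ in $t$, and $|a(x;G)-t+\xi_G(u)|\lesssim\min(|t|,1)\Delta(G)/\sqrt p$.

Let $\Omega$ be the event that $\Delta(F_n)\le\Delta_0/2$, that the order statistics $t_{(h-1)},\dots,t_{(h+2)}$ lie in $[-1/4,1/4]$, and that the last bound of (T3) holds. It is rotation invariant. By (T1), (T3), (3) and Hoeffding's inequality, $P(\Omega)\ge1-e^{-cn}$.

Put $a_i=a(X_i;F_n)$. On $\Omega$ the $h$-th smallest score is at least $-3/8$. Points with $t_i<-1$ have both $a_i$ and $\log(s_0r(X_i;F_n)/\sqrt p)$ below $-1/2$. Hence $H$ is also the set of the $h$ smallest scores, and $\bar X_i=X_i$ for $i\in H$. From now on we define $H$ through the scores for every sample.

All variables whose moments we take are bounded by a power of $n$. Events of probability $e^{-cn}$ thus contribute negligibly, also inside conditional expectations, and we omit these contributions.

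By (5) and (S2), deleting or replacing two observations changes $a(x;F_n)$ by $O(1/n)$ on $\Omega$, uniformly in $x$. Write $\Delta_n=\Delta(F_n)+2/n$, which is $O_k(\eta)$, and

$$\xi=\xi_{F_n},\qquad \bar\xi=E\xi(u),\qquad \lambda(u)=\frac1n\sum_j\zeta(u,X_j).$$

By rotation invariance $\bar\xi$ does not depend on $u$. In the next lemma, $o(\cdot)$ refers to $\eta\to0$.

**Lemma 2**

*(a) $\xi(u)-\bar\xi=O_6(n^{-1/2})$ and $\xi(u)-\xi(-u)=O_4\big(n^{-1/2}(p^{-1/2}+\eta)\big)$.*

*(b) $E(\xi(u)-\bar\xi-\lambda(u))^2=o(1)/n$.*

*(c) For $Y=Y_T$ and $Y=Y_V$,*

$$E\Big\|\int(\xi-\lambda)Y^0du\Big\|^2\le\frac dn\Big(\frac Cn+\frac{o(\eta)}{p^2}\Big).$$

*Proof.* A star refers to the sample in which $X_1$ is replaced by $X_1^*$, either an independent copy or $-X_1$. By (5), uniformly in $v$,

$$n\big(\theta^*(v)-\theta(v)\big)=\chi(v^\top X_1^*)-\chi(v^\top X_1)+o(\sqrt{\Delta_n}). \tag{6}$$

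If $X_1^*=-X_1$, the second row of (5) and the evenness of $\rho$ give $\sigma^*-\sigma=O(\Delta_n/n)$. By (S2), $|\xi^*-\xi|\lesssim1/n$ in both cases, and $|\xi^*-\xi|\lesssim(p^{-1/2}+\Delta_n)/n$ for a sign change. Reflecting the sample turns $\xi(u)$ into $\xi(-u)$. So (T2) proves (a).

We have $\xi(u)=\min_v\varphi(v)$, where $\varphi(v)=\sigma(v)-\log(u^\top v-m(v)/\sqrt p)$. Let $\hat v=\hat v(u)$ be the lexicographically first minimizer. From $\varphi(\hat v)\le\varphi(u)$ we get

$$\|\hat v-u\|^2\lesssim\|\theta(\hat v)-\theta(u)\|\lesssim\Delta_n. \tag{7}$$

The difference $\xi^*(u)-\xi(u)$ lies between the values of $\varphi^*-\varphi$ at $\hat v^*$ and at $\hat v$. By (7), at these two points

$$\varphi^*-\varphi=\sigma^*-\sigma+(1+O(\Delta_n))(m^*-m)/\sqrt p.$$

Let $\Gamma(u)$ be the sum of $\|\chi(v^\top X)-\chi(u^\top X)\|$ over $v\in\{\hat v,\hat v^*\}$ and $X\in\{X_1,X_1^*\}$. Then (6) yields

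$$n\,|(\xi-\lambda)^*(u)-(\xi-\lambda)(u)|\lesssim
\begin{cases}o(\sqrt{\Delta_n})+\Gamma(u)&\text{for a copy},\\[2pt] \Delta_n+p^{-1/2}\big(o(\sqrt{\Delta_n})+\Gamma(u)\big)&\text{for a sign change}.\end{cases}\tag{8}$$

We claim that

$$E\|\Gamma\|_{L^{6/5}(du)}^2=o(\eta). \tag{9}$$

By spherical symmetry, the halfspaces $\{u^\top x>y\}$ and $\{v^\top x>y\}$ differ by a set of probability at most $C\|u-v\|$. Since $\chi$ has bounded variation, Lemma 1 and (T1) show that with probability at least $1-\eta^2$, for all $u$ and $v$,

$$\|\theta(v)-\theta(u)\|\lesssim\sqrt{\ell\|u-v\|}+\ell^{3/4}.$$

Together with (7) this gives $\sup_u\|\hat v-u\|\lesssim\ell^{1/3}$. The same holds for $\hat v^*$.

Next, $\chi$ and $y\chi'(y)$ are bounded, so $\|\chi(y^*)-\chi(y)\|\lesssim\min(1,|y^*-y|/|y|)$. Put $y_0=2\sqrt{\log(1/\eta)}$. For a term of $\Gamma$ with $X=e^tZ$, let $\tilde v$ be a unit vector in the direction of $v-u$. That term is at most

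$$C\min\Big(1,\frac{\ell^{1/3}y_0}{|u^\top Z|}\Big)+C\,\mathbf 1(|\tilde v^\top Z|>y_0).$$

By (T3), the first part has squared $L^{6/5}(du)$ norm at most $C(\ell^{1/3}y_0)^{5/3}$. This is $\eta^{10/9}$ up to logarithms, hence $o(\eta)$.

For the second part it suffices to bound $P(|\tilde v^\top Z|>y_0)$ for each $u$. If $Z$ is independent of the sample defining $v$, this probability is at most $2\eta^2$. Otherwise $\pm Z$ belongs to that sample. By exchangeability the probability is then at most

$$E\sup_{\|v\|=1}\frac1n\sum_j\mathbf 1(|v^\top Z_j|>y_0)\lesssim\eta^2+\ell,$$

where (T1) was applied to the $Z_j$. This proves (9).

Note that $E\big(o(\sqrt{\Delta_n})^2\big)=o(\eta)$, because $\Delta_n=O_2(\eta)$. For (c), combine (T2), (4), (8) and (9). Use copies for $Y_V$, where the integral has mean zero. Use sign changes for $Y_T$, where the integral changes sign under reflection. For (b), use copies, average over $u$, and note that $\int\Gamma^2du\lesssim\|\Gamma\|_{L^{6/5}}$. ∎

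### The boundary of the selected region

For a set $J$ of one or two indices, let $F^J$ be the empirical distribution of the other observations, and put $a^J=a(\cdot\,;F^J)$. For $k\in\{h-1,h\}$, let $\tau_k^J$ be the $k$-th smallest of the $a^J(X_l)$, $l\notin J$, truncated to $[-1/2,1/2]$. On $\Omega$ the truncation has no effect. By (S3) the set $\{a^J\le\tau^J_k\}$ has the form $\{t\le b_k^J(u)\}$.

**Lemma 3** *With $\tau=\tau_k^J$ and $b=b^J_k$, both $b(u)$ and $\tau+\xi(u)$ are $O_4(n^{-1/2})$, and*

$$b(u)=\tau+\xi(u)+O_2(1/n).$$

*Proof.* By (S3), we have $|a_l+\bar\xi-t_l|\le\varepsilon_l$ on $\Omega$, where

$$\varepsilon_l=|\xi_{F^{\{l\}}}(U_l)-\bar\xi|+C\Delta(F^{\{l\}})/\sqrt p+C/n.$$

The variable $\varepsilon_l$ is independent of $t_l$. By Lemma 2(a) it is $O_6(n^{-1/2})$.

Let $n^{-1/2}\le x\le1$ and $\pi_x=\min(1,\kappa x)$. By (3) and Hoeffding's inequality, at least $h+2+cn\pi_x$ indices satisfy $t_l\le x$, except with probability $e^{-cnx^2}$. If in addition $a_{(h+2)}+\bar\xi>2x$, then at least $cn\pi_x$ indices satisfy $2x-\varepsilon_l<t_l\le x$. For each $l$ this has probability at most

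$$E\big[\mathbf 1(\varepsilon_l>x)\min(1,C\kappa\varepsilon_l)\big]\lesssim\pi_x\,E(\varepsilon_l/x)^6 .$$

Markov's inequality gives $P(a_{(h+2)}+\bar\xi>2x)\lesssim(\sqrt n\,x)^{-6}$. The lower tail of $a_{(h-1)}+\bar\xi$ is treated in the same way.

On $\Omega$ both variables are bounded by $1$, and $\tau$ is within $C/n$ of $[a_{(h-1)},a_{(h+2)}]$. Hence $\tau+\bar\xi=O_4(n^{-1/2})$. The assertions now follow from Lemma 2(a), from (S3), and from $\Delta(F^J)/\sqrt p=O_4(n^{-1/2})$. ∎

Write $\tau_i$ and $b_i$ for the case $J=\{i\}$, $k=h$. Put

$$w_i=\mathbf 1(i\in H),\qquad\tilde w_i=w_i-\mathbf 1(t_i\le0).$$

An observation is selected if its score is below the $h$-th smallest of the other scores, and rejected if it is above. So on $\Omega$,

$$w_i=\mathbf 1(t_i\le b_i(U_i))\quad\text{unless}\quad|t_i-b_i(U_i)|\le C/n. \tag{10}$$

Let $E_i$ denote expectation over $X_i$ alone, and define

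$$\mu_i=E_i\big(\tilde w_iY(X_i)\big),\qquad W_i=\tilde w_iY(X_i)-\mu_i.$$

**Lemma 4** *If $\delta\le1$, then for each of the four functions $Y$,*

$$E\Big\|\sum_iW_i\Big\|^2=n\|Y^0\|^2\kappa\,E|b_1(u)|+O(d\kappa^2)\lesssim d\kappa\sqrt n .$$

*Proof.* By (10), (A) and Lemma 3, we have $\mu_i=O_2(\sqrt d\,\delta)$ and

$$E\|\tilde w_iY(X_i)\|^2=\|Y^0\|^2\kappa E|b_1(u)|+O(d\delta^2).$$

This accounts for the diagonal terms.

For $J=\{i,j\}$ put $\tau_-=\tau^J_{h-1}$ and $\tau_+=\tau^J_h$. Let $\epsilon=C/n$ bound $|a(\cdot\,;F_n)-a^J|$ on $\Omega$, and define

$$B=\{\tau_--2\epsilon\le a^J\le\tau_++2\epsilon\},\qquad B^\circ=\{\tau_-+2\epsilon<a^J<\tau_+-2\epsilon\}.$$

These sets do not depend on $X_i$ or $X_j$. By (S3), $F(B)\le F(B^\circ)+C\kappa/n$.

If both $X_i$ and $X_j$ lie in $B^\circ$, then on $\Omega$ exactly $h-1$ other scores are strictly below $a_i$ and $a_j$, and the rest are strictly above them. These events are disjoint for different pairs and have equal probability. Therefore $EF(B^\circ)^2\lesssim n^{-2}$, and

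$$F(B)=O_2(\kappa/n). \tag{11}$$

On $\Omega$ we have $w_i=\mathbf 1(a^J(X_i)\le\tau_+)$ unless $X_i\in B$. Define $A_i$ like $W_i$, with this indicator in place of $w_i$, and define $A_j$ likewise. Then $A_i$ does not depend on $X_j$, and

$$\|W_i-A_i\|\lesssim\sqrt d\,\big(\mathbf 1_B(X_i)+F(B)\big).$$

Since $E_iW_i=E_iA_i=0$, and similarly for $j$,

$$|E\langle W_i,W_j\rangle|=|E\langle W_i-A_i,W_j-A_j\rangle|\lesssim d\,EF(B)^2\lesssim d\kappa^2/n^2 .$$

Summing over all pairs completes the proof. ∎

**Lemma 5** *If $\delta\le1$, then*

$$\mu_i=\kappa\int(\tau_i+\xi)\,Y^0du+O_2(\sqrt d\,\kappa/n)$$

*for $Y_T$, $Y_V$ and $Y_{tr}$. For $Y_1$ the same holds with error $O_2(\delta^2)$.*

*Proof.* Put $\tilde b=\tau_i+\xi$ and $Q(x)=\int_0^xf$. By (10), Lemma 3 and the bound on $\|Y-Y^0\|$,

$$\mu_i=\int Q(\tilde b)\,Y^0du+O_2(\sqrt d\,\kappa/n).$$

By (A), the function $Q_2(x)=Q(x)-\kappa x$ satisfies

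$$|Q_2(x)-Q_2(y)|\lesssim\kappa^2(|x|+|y|)\,|x-y|.$$

Thus $Q_2(\tilde b(u))=O_2(\kappa^2/n)$, which settles $Y_1$. It also settles $Y_V$, by (4) and $\kappa\le p$. For $Y_{tr}$ we have $Y^0=0$.

For $Y_T$ only the odd part of $Q_2(\tilde b(u))$ contributes. By Lemma 2(a) this part is

$$O_2\big(\kappa^2n^{-1}(p^{-1/2}+\eta)\big)=O_2(\sqrt p\,\kappa/n),$$

since $\kappa\le p$ and $\kappa\eta=\delta\sqrt p$. Now apply (4). ∎

### Proof of Theorem 1

For $Y=Y_T,Y_V,Y_{tr}$ define $N_T,N_V,N_{tr}$ by

$$N=\sum_j\tilde w_jY(X_j)-\kappa\sum_j\int\zeta(u,X_j)Y^0(u)\,du .$$

By parity, only $\chi_m$ contributes to the integral for $Y_T$, and only $\chi_s$ for $Y_V$. By (4) and $\kappa\le p$, the two functions in (2) are bounded by $C\sqrt p$ and $Cp$. Since $1/h-1/(\beta n)=O(n^{-2})$, on $\Omega$ we have

$$\begin{aligned}
R_T&=N_T/h+O(\sqrt p/n),\\
R_V&=c_\alpha\big(N_V/h-T_nT_n^\top\big)+O(p/n),\\
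\operatorname{tr}R_V/p&=c_\alpha\big(N_{tr}/h-\|T_n\|^2/p\big)+O(1/n).
\end{aligned}\tag{12}$$

Moments of $T_n$, $R_T$ and $R_V$ below are restricted to $\Omega$.

**Part (i).** Lemma 5 and Lemma 2(c) give

$$E\Big\|N-\sum_iW_i\Big\|^2\lesssim d\kappa^2+\frac{dn\kappa^2\,o(\eta)}{p^2}=d\kappa\sqrt n\,\Big(\delta+o(1)\frac\kappa{p^{3/2}}\Big). \tag{13}$$

By Lemma 4, $E\|N\|^2\lesssim d\kappa\sqrt n$. Hence $E\|R_T\|^2\lesssim p\kappa n^{-3/2}$.

The last condition in $\Omega$ implies $\|T_n\|\le C$. Also $E\|L_T\|^4\lesssim p^2/n^2$. Therefore

$$E\|T_n\|^4\lesssim p^2/n^2+p\kappa n^{-3/2}. \tag{14}$$

By (12), $E\|R_V\|^2\lesssim p^2\kappa n^{-3/2}$ and $E(\operatorname{tr}R_V/p)^2\lesssim\kappa n^{-3/2}$.

The laws of $R_T\mathbf 1_\Omega$ and $R_V\mathbf 1_\Omega$ are invariant under the orthogonal group. This group acts irreducibly on vectors and on traceless symmetric matrices. On each of these spaces the second moment is thus spread equally over all directions. Together with the bound on the trace, this proves (i).

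**Part (ii).** Clearly $\omega\lesssim\kappa$. The two terms of $\zeta$ are even and odd in $u$, so $\mathrm{Var}_u\zeta\ge\mathrm{Var}_u\chi_s(u^\top X)$. When $|t|\le1/2$ the latter variance is at least $c$, by (T3) and because $\rho$ is strictly increasing to the right of $0$. With (3) this gives

$$E\,\mathrm{Var}_u\,\zeta(u,X)\ge c,\qquad\omega\ge c\kappa. \tag{15}$$

Now let $\eta,\delta\to0$. We first find the asymptotic form of $b_1$. In the notation of Lemma 4, (A) and Lemma 3 show that

$$F(\tau_-<a^J\le\tau_+)=\kappa(\tau_+-\tau_-)+O_2(\delta^2).$$

By (11), $\kappa(\tau_+-\tau_-)=O_2(\delta^2)$. Both $\tau_i$ and $\tau_j$ are within $C/n$ of $[\tau_-,\tau_+]$, so $\kappa(\tau_i-\tau_j)=O_2(\delta^2)$.

Apply Lemmas 4 and 5 with $Y=Y_1$. Since $\sum_j\tilde w_j=h-\sum_j\mathbf 1(t_j\le0)$, they yield

$$\kappa\Big(\tau_1+\int\xi\,du\Big)=\frac1n\sum_j\big(\beta-\mathbf 1(t_j\le0)\big)+O_2\big(\delta^2+\sqrt{\delta/n}\big).$$

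The error is $o(\delta)$. By Lemma 3 and Lemma 2(b), up to an error that is $o(\delta)$ in $L^2$,

$$\kappa b_1(u)=\frac1n\sum_j\Big[\beta-\mathbf 1(t_j\le0)+\kappa\Big(\zeta(u,X_j)-\int\zeta(v,X_j)\,dv\Big)\Big].$$

The last term in the bracket has conditional mean zero given $t_j$. So the brackets are independent, centred, bounded by $C\kappa$, and have variance $\omega^2$. By (15), the Berry-Esseen theorem and uniform integrability,

$$\kappa E|b_1(u)|=(1+o(1))\,\omega\sqrt{2/(\pi n)}.$$

Lemma 4 and (13) now give, for $Y_T$ and $Y_V$,

$$E\|N\|^2=(1+o(1))\,\|Y^0\|^2\,\omega\sqrt{2n/\pi}.$$

In view of (12), it remains to show that $E\|T_n\|^4=o(p^2\kappa n^{-3/2})$. Let $\Delta_t=O_4(n^{-1/2})$ be the Kolmogorov distance between the empirical and the true law of the $t_i$. By (S1), $H$ differs from $\{i:t_i\le a_{(h)}\}$ in $O(n\kappa\Delta_n+n\Delta_t)$ indices. The latter set and $\{i:t_i\le0\}$ are nested, and their sizes differ by the same order. Hence

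$$E\|T_n\|^4\lesssim p^2/n^2+p^2\kappa^4\eta^4\lesssim p^8/n^2.$$

Combined with (14), the ratio of $E\|T_n\|^4$ to $p^2\kappa n^{-3/2}$ is at most

$$Cn^{-1/2}+C\min(1/p,\ p^6n^{-1/2}),$$

which tends to zero uniformly in $p$.

**Part (iii).** By (ii), there is a constant $\delta_0>0$ such that (iii) holds for $\delta\le\delta_0$, provided $C_0$ is large. Assume $\delta>\delta_0$, so that $p\ge\kappa>\delta_0\sqrt n$. The constants may now depend on $\delta_0$, and we enlarge $C_0$ accordingly. We show that the estimator does not follow the jump of the influence function at $t=0$.

Lemmas 2 and 3 did not use $\delta\le1$. Together with (15) they give

$$E\,\mathrm{Var}_u\,b_1(u)\ge c/n,\qquad Eb_1(U_1)^4\lesssim n^{-2}.$$

By the Paley-Zygmund inequality, $P(|b_1(U_1)|\ge c_1n^{-1/2})\ge c_1$ for a constant $c_1>0$.

For a small constant $\gamma>0$, choose $x_-,x_+>0$ with

$$P(-x_-\le t_1\le0)=P(0<t_1\le x_+)=\gamma.$$

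By (A), $x_\pm\le2\gamma/\kappa\le c_1/(2\sqrt n)$. For $Y=Y_T$ or $Y_V$, put

$$\phi(t)=\operatorname{sign}(t)\,\mathbf 1(-x_-\le t\le x_+),\qquad S_i=\phi(t_i)Y^0(U_i).$$

Since $E\phi(t_1)=0$, any statistic independent of $t_1$ and built from the remaining variables is orthogonal to $S_1$. We evaluate $E\langle N,S_1\rangle$ term by term.

*The term $\tilde w_1Y(X_1)$.* Almost surely $\tilde w_1\phi(t_1)=|\tilde w_1\phi(t_1)|$, and $\langle Y(X_1),Y^0(U_1)\rangle\ge cd$ when $\phi(t_1)\ne0$. If $|b_1(U_1)|\ge c_1n^{-1/2}$, then by (10), $\tilde w_1\ne0$ on one entire half of the support of $\phi$. The contribution is therefore at least $cd$.

*The integrals.* Those with $j\ne1$ contribute nothing. For $j=1$ we may subtract $\zeta(u,Z_1)$ from $\zeta(u,X_1)$. The difference is $O(|t_1|)=O(1/\kappa)$. By (4) the contribution is $O(\sqrt d)$.

*The terms $\tilde w_jY(X_j)$ with $j\ne1$.* Let a star now refer to the sample with $X_1$ replaced by $Z_1$. This sample is independent of $t_1$, so we may replace $\tilde w_j$ by $w_j-w_j^*$. We claim that

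$$P\big(w_j\ne w_j^*,\ \phi(t_1)\ne0\big)\lesssim1/n. \tag{16}$$

For $\theta$ near $0$ we have $\Psi(e^xy,\theta)-\Psi(y,\theta)=O(|x|)$. By (5) and (S2), changing one log radius by $x$ thus changes the score function by $O(|x|/n)$.

Let $a_-^*$ and $a_+^*$ be the $(h-1)$-th and $h$-th smallest of the $a_l^*$, $l\notin\{1,j\}$. On $\Omega$, the event in (16) forces $a_j^*$ to be within $C/(\kappa n)$ of $[a_-^*,a_+^*]$. As $a_2^*,\dots,a_n^*$ are exchangeable,

$$P(a_-^*<a_j^*<a_+^*)\le1/(n-1).$$

Next, condition on everything except $t_j$. Outside an event of probability $e^{-cn}$, the starred sample is within distance $\Delta_0$ of $F$ for every value of $t_j$. By (S3) and the bound $O(|x|/n)$ above, $a_j^*-a_\pm^*$ then increases in $t_j$ with slope at least $1/4$. Since $f\lesssim\kappa$, it is within $C/(\kappa n)$ of zero with probability $O(1/n)$. This proves (16).

By (4), and because $Y_V^0$ is traceless, $\langle Y(X_j),Y^0(U_1)\rangle=O_6(\sqrt d)$. Hölder's inequality bounds the total contribution of these terms by $Cn\cdot n^{-5/6}\sqrt d$. This is $o(d)$, because $d\ge\delta_0\sqrt n$.

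Altogether $E\langle N,S_1\rangle\ge cd$.

For the scatter estimator we must also treat $T_nT_n^\top$. Put $\bar T=h^{-1}\sum_jw_j\bar X_j$, which equals $T_n$ on $\Omega$. Both $\bar T$ and $\bar T^*$ are bounded on $\Omega$. By (16),

$$E\big(\|\bar T-\bar T^*\|\,|\phi(t_1)|\big)\lesssim\sqrt p/n.$$

Hence $h\,|E\langle\bar T\bar T^\top,S_1\rangle|\lesssim p^{3/2}=o(p^2)$.

Let $\tilde N$ be $N_T$ or $N_V-h\bar T\bar T^\top$. The same argument applies to every index, so $E\langle\tilde N,\sum_iS_i\rangle\ge cnd$. Since $E\|\sum_iS_i\|^2\le nd$, the Cauchy-Schwarz inequality gives $E\|\tilde N\|^2\ge cnd$. Part (iii) follows from (12). ∎

### Proof of Corollary 1

Let $z=e^t\sqrt p\,u$. By rotation invariance, (2) takes the form

$$IF(z;T_{so},F)=\beta^{-1}\big(e^t\mathbf 1(t\le0)+k_T(t)\big)Y_T^0(u),$$

$$IF(z;V_{so},F)=c_\alpha\beta^{-1}\big(e^{2t}\mathbf 1(t\le0)+k_V(t)\big)Y_V^0(u)+k_0(t)I .$$

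By (4), $|k_T|,|k_V|\lesssim\kappa/p\le1$. We have $k_T\ge0$ because $y\chi_m(y)\ge0$. We have $k_V\ge0$ because $\chi_s(v^\top z)$ and the centred function $p(v^\top u)^2-1$ are both non-decreasing in $|v^\top u|$. Therefore

$$\sigma_T^2=\frac{E\big(e^t\mathbf 1(t\le0)+k_T\big)^2}{\beta^2},\qquad \sigma_V^2=\frac{p}{p+2}\,\frac{c_\alpha^2\,E\big(e^{2t}\mathbf 1(t\le0)+k_V\big)^2}{\beta^2}$$

lie between $c$ and $C$. So $E\|L_T\|^2$ and $E\|L_V\|^2$ are of exact order $p/n$ and $p^2/n$, and (a) follows from Theorem 1.

For (b) we may assume $\delta\le1$. The summands of $v_1^\top L_T$ and $v_1^\top L_Vv_2$ have bounded third moments by (4), so the Berry-Esseen theorem applies. By Theorem 1(i), $\sqrt n$ times the remainder exceeds $\delta^{1/3}$ in absolute value with probability $O(\delta^{1/3})$. This proves (b).

At the Gaussian model, $\kappa/p=O(p^{-1/2})$ and $t=O_2(p^{-1/2})$. Hence $c_\alpha=1+O(p^{-1/2})$, and the two variance formulas give (c). ∎

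### Proof of Proposition 1

The density $f$ is proportional to $e^{pt}g(pe^{2t})$, hence log-concave. Let $f_1$ and $F_1$ be the density and distribution function of $\kappa t$. The function $y\mapsto f_1(F_1^{-1}(y))$ is concave and positive on $(0,1)$ (Bobkov, 1996, Proposition A.1), and it equals $1$ at $y=\beta$.

By concavity, this function is at most $1/\alpha$ and differs from $1$ by at most $|y-\beta|/\alpha$. It is at least $y$ on $(0,\beta]$ and at least $1-y$ on $[\beta,1)$. Consequently

$$f_1\le1/\alpha,\qquad|f_1(x)-1|\le|x|/\alpha^2,\qquad P(\kappa|t|>x)\le e^{-x}.$$

The middle bound also holds outside the support, where $|x|\ge\alpha^2$.

These bounds give the last condition in (A) and the assertion about the variance. With $\kappa\ge\kappa_0$ and (T3), they show that $\log|v^\top X|$ is tight, uniformly in $p$ and $g$. Since $\rho(0)<K<\rho(\infty)$, this bounds $s_0$ from above and below. ∎

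### Verification of (2)

Fix $F$ and $z$ with $\|z\|^2\ne p$. Let $G$ be the mixture of $F$ and a point mass at $z$, the latter with weight $\epsilon$. By Lemma 1, $\theta_G(v)=\epsilon\chi(v^\top z)+o(\epsilon)$ uniformly in $v$. By (7), $\xi_G(u)=\epsilon\zeta(u,z)+o(\epsilon)$ uniformly in $u$.

By (S1) and (S3), the region $A$ of mass $\beta$ has boundary $t=\tau+\epsilon\zeta(u,z)+o(\epsilon)$, with a constant $\tau=O(\epsilon)$. For $Y_T$ and $Y_V$ the constant integrates to zero against $Y^0$. Thus

$$\int_AY\,dG=(1-\epsilon)\int_{t\le0}Y\,dF+\epsilon\,\mathbf 1(\|z\|^2\le p)\,Y(z)+\epsilon\kappa\int\zeta(u,z)Y^0du+o(\epsilon).$$

The integral $\int_{t\le0}Y\,dF$ equals $0$ for $Y_T$ and $\beta(c_\alpha^{-1}-1)I$ for $Y_V$. Since $T_{so}(G)T_{so}(G)^\top=O(\epsilon^2)$, differentiation at $\epsilon=0$ gives (2). ∎
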